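# Short Proofs of Optimality and Stability for Irreversible Perturbations of Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A skew-symmetric drift can speed up Langevin sampling, at the price of a larger discretization error. Zhu, Marzouk, Spiliopoulos, and Zhang (2026) determine which spectrally optimal perturbations minimize a proxy for this error, and they prove that the optimal spectral gap is stable near Gaussian targets. We give simpler proofs of both theorems in full. The optimal value and the complete solution set are read off from a single triangular form. Stability follows from Grönwall's inequality and one integration in time, without spectral perturbation theory. The second argument needs no smallness hypothesis, gives an explicit constant, and extends to the non-diagonalizable drifts that the optimization selects.

**Keywords:** Langevin dynamics, irreversible perturbations, spectral gap, Schur triangularization, synchronous coupling

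## 1 Introduction

Langevin samplers estimate expectations under a density $\pi\propto e^{-V}$ by averaging along a diffusion that preserves $\pi$. Their cost depends on how fast the diffusion forgets its starting point and on how accurately it can be simulated. Adding a drift $-J\nabla V$, with $J$ skew-symmetric, can improve the first property (Hwang et al., 1993) and harm the second.

For Gaussian targets, Lelièvre et al. (2013) identify the largest spectral gap attainable in this way and construct matrices that attain it. Zhu et al. (2026) choose among these matrices by minimizing a weighted expected squared jump distance. Their Theorem 4 solves this minimization problem. Its proof has four parts: a trace computation for the lower bound, the Schur–Horn theorem for existence, a norm computation for attainment, and a triangularization for the equality case. Their Theorem 5 shows that the optimal gap persists, up to a linear loss, for nearly Gaussian targets. That proof is much longer. It uses a ground-state transform, the spectral theory of the Gaussian generator, harmonic oscillator estimates, Riesz projections, and resolvent bounds in a strip.

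This paper reproves both results. For the optimization theorem, we show that the triangularization alone gives the lower bound, attainment, and the equality case, while a short induction replaces the Schur–Horn theorem. The original proof is already elementary, so the gain here is in the number of steps. For the stability theorem the gain is larger. We perturb a $d\times d$ linear differential equation instead of an unbounded operator, and none of the operator estimates listed above is needed. No lemma of Zhu et al. or Lelièvre et al. is invoked.

The tools are classical. Splitting a triangular form into Hermitian and skew-Hermitian parts underlies the eigenvalue inequalities of Schur (1909). The induction is the standard proof of a theorem of Fillmore (1969); see Damm and Faßbender (2020, Lemma 2) and the related construction of Lelièvre et al. (2013). Gradient bounds from synchronous coupling are treated by Monmarché (2020, Theorem 1), and Arnold and Erb (2014) develop an entropy counterpart for linear drifts. The closest precedent for our stability argument is Monmarché (2022, Theorem 2). For smooth drifts, he passes from a gradient bound to $L^2$ decay through a Poincaré inequality and a reverse local Poincaré inequality. We avoid both inequalities by integrating the variance dissipation in time, in the manner of Bakry and Émery (1985).

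Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are collected in Appendix A.

## 2 Background on irreversible Langevin dynamics

Throughout, $V\in C^2(\mathbb R^d)$ has bounded Hessian, $\pi\propto e^{-V}$ is a probability density, and $J$ is real and skew-symmetric. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Consider

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad b=-(I+J)\nabla V. \tag{1}
$$

The drift is globally Lipschitz, so there is a unique solution $X_t^x$ from each starting point $x$. Set $P_tf(x)=\mathbb E f(X_t^x)$.

We use the standard fact that $\pi$ is invariant. For a Lipschitz drift, it suffices that $\int(\Delta f+b\cdot\nabla f)\,\mathrm d\pi=0$ for all $f\in C_c^\infty$ (Ethier and Kurtz, 1986, Theorem 4.9.17). This holds because $\Delta\pi-\nabla\cdot(b\pi)=-\mathrm{Tr}(J\nabla^2\pi)=0$.

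Thus $P_t$ is a strongly continuous contraction semigroup on complex $L^2(\pi)$. Its generator is $\mathcal L_J=\Delta-(I+J)\nabla V\cdot\nabla$, and its spectral gap is

$$
\gamma(J)=\inf\{\Re\zeta:\ \zeta\in\sigma(-\mathcal L_J),\ \zeta\ne0\}.
$$

### 2.1 Spectrally optimal perturbations for Gaussian targets

Let $S=S^\top\succ0$ and $\gamma_\star=\mathrm{Tr}(S)/d$. A Gaussian target with precision $S$ has drift matrix $(I+J)S$, whose trace equals $d\gamma_\star$ for every $J$. The smallest real part of its eigenvalues is therefore at most $\gamma_\star$, with equality exactly on

$$
\mathcal J_{\mathrm s}(S)=\{J=-J^\top:\ \text{every eigenvalue of }(I+J)S\text{ has real part }\gamma_\star\}.
$$

## 3 Optimality and stability of position-independent perturbations

### 3.1 The constrained optimization problem

Zhu et al. (2026) measure discretization error by the $J$-dependent part of the $S$-weighted expected squared jump distance. This leads to

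$$
\min_{J\in\mathcal J_{\mathrm s}(S)}\ \mathcal E(J),\qquad \mathcal E(J)=\mathrm{Tr}(-JSJS). \tag{P1}
$$

**Change of coordinates.** The map $J\mapsto K=S^{1/2}JS^{1/2}$ is a bijection of the real skew-symmetric matrices, and

$$
\mathcal E(J)=\|K\|_F^2,\qquad S+K=S^{1/2}\,[(I+J)S]\,S^{-1/2}. \tag{2}
$$

Substituting $K=\Psi M\Psi^\top$, with $\Psi$ orthogonal and $M$ skew-symmetric, turns (P1) into the equivalent problem

$$
\min_{\Psi,M}\ \|M\|_F^2\quad\text{subject to every eigenvalue of }\Psi^\top S\Psi+M\text{ having real part }\gamma_\star. \tag{P2}
$$

**The minimizers.** Call a real orthogonal matrix $\Psi$ *balanced* if all diagonal entries of $\Psi^\top S\Psi$ equal $\gamma_\star$. In that case $\Psi^\top S\Psi=\gamma_\star I+R+R^\top$ for a unique strictly upper triangular $R$, and we define

$$
M_\star(\Psi)=R-R^\top,\qquad J_\Psi=S^{-1/2}\Psi M_\star(\Psi)\Psi^\top S^{-1/2}.
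$$

**Theorem 1 (Optimal perturbations; Zhu et al., 2026, Theorem 4).** *Let $S=S^\top\succ0$. Balanced matrices exist. For each balanced $\Psi$, the matrix $J_\Psi$ is feasible for (P1), the pair $(\Psi,M_\star(\Psi))$ is feasible for (P2), and*

$$
\min(\mathrm{P1})=\min(\mathrm{P2})=\mathcal E(J_\Psi)=\|S\|_F^2-d\gamma_\star^2 .
$$

*Every minimizer of (P1) equals $J_\Psi$ for some balanced $\Psi$.*

Appendix A.1 gives the proof.

### 3.2 Near-Gaussian targets

For a general target, the precision matrix is replaced by the Fisher information matrix $\mathcal F=\mathbb E_\pi[\nabla V\,\nabla V^\top]$. Write $\gamma_{\mathcal F}=\mathrm{Tr}(\mathcal F)/d$.

**Theorem 2 (Spectral gap stability).** *Let $V(x)=\frac12x^\top Sx+r(x)$, where $S=S^\top\succ0$, $r\in C^2(\mathbb R^d)$, and $\delta=\sup_x\|\nabla^2r(x)\|_2<\infty$. Then*

$$
\mathcal F=S+\mathbb E_\pi[\nabla^2r],\qquad\|\mathcal F-S\|_2\le\delta .
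$$

*Suppose that $J\in\mathcal J_{\mathrm s}(\mathcal F)$ and that $(I+J)\mathcal F=TDT^{-1}$ over $\mathbb C$, with $D$ diagonal. Put $\kappa=\|T\|_2\|T^{-1}\|_2$ and $C=\kappa\|I+J\|_2$. Then*

$$
\gamma(J)\ \ge\ \frac{\mathrm{Tr}(\mathcal F)}d-2C\delta\ \ge\ \frac{\mathrm{Tr}(S)}d-(2C+1)\delta .
$$

*Moreover, $\mathrm{Var}_\pi(P_tf)\le\kappa^2e^{-2(\gamma_{\mathcal F}-2C\delta)t}\,\mathrm{Var}_\pi(f)$ for all $f\in L^2(\pi)$ and $t\ge0$.*

The proof occupies Appendices A.2 and A.3. The statement contains Theorem 5 of Zhu et al. (2026), which assumes in addition that $\nabla r(0)=0$ and that $\delta$ is sufficiently small, and which leaves $C$ unspecified.

**Non-diagonalizable drifts.** If $J$ solves (P1) with $\mathcal F$ in place of $S$, then by Theorem 1 the only eigenvalue of $(I+J)\mathcal F$ is $\gamma_{\mathcal F}$. By (2), such a drift is diagonalizable only if $\mathcal F=\gamma_{\mathcal F}I$. Zhu et al. remark that Jordan blocks should cost a fractional power of $\delta$. Our argument gives an explicit bound of this kind, proved in Appendix A.4.

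**Corollary 3.** *Let $V$ be as in Theorem 2, and let $J$ solve (P1) with $\mathcal F$ in place of $S$. Put $\nu=\|(I+J)\mathcal F-\gamma_{\mathcal F}I\|_2$ and $\eta=2\delta\|I+J\|_2$. If $0<\eta\le\nu$, then*

$$
\gamma(J)\ge\gamma_{\mathcal F}-2\nu^{1-1/d}\eta^{1/d}.
$$

## 4 Conclusion

Both theorems rest on elementary properties of the drift matrix. In triangular form, its Hermitian and skew-Hermitian parts have the same off-diagonal entries up to sign, and this solves the design problem. A decay bound for its exponential survives bounded time-dependent perturbations, and this gives stability of the gap. The second argument uses a uniform bound on $\nabla^2V-\mathcal F$. It would be useful to know when a bound on average under $\pi$ is enough.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Recall Schur's triangularization: every square matrix is upper triangular in some orthonormal basis of $\mathbb C^d$, and the basis can be chosen real if the matrix and its eigenvalues are real. (Take a unit eigenvector, compress to its orthogonal complement, and repeat.)

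**Proof.** Let $J\in\mathcal J_{\mathrm s}(S)$. By (2), the eigenvalues of $S+K$ have real part $\gamma_\star$. Hence

$$
U^*(S+K)U=\gamma_\star I+i\Omega+2R \tag{3}
$$

with $U$ unitary, $\Omega$ real diagonal, and $R$ strictly upper triangular. Taking Hermitian and skew-Hermitian parts shows that (3) is equivalent to

$$
U^*SU=\gamma_\star I+R+R^*,\qquad U^*KU=i\Omega+R-R^*. \tag{4}
$$

These two matrices agree off the diagonal up to sign, so

$$
\mathcal E(J)=\|K\|_F^2=\|S\|_F^2-d\gamma_\star^2+\|\Omega\|_F^2 .
$$

Thus $\mathcal E(J)\ge\|S\|_F^2-d\gamma_\star^2$, with equality exactly when $\Omega=0$.

If $\Omega=0$, the eigenvalues are real and we may take $U$ real. Then (4) says that $U$ is balanced and $J=J_U$. Conversely, if $\Psi$ is balanced, then $J_\Psi$ satisfies (4) by definition, with $U=\Psi$ and $\Omega=0$. It therefore satisfies (3), so it is feasible and attains the bound.

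It remains to find one balanced matrix. The quadratic form $x^\top(S-\gamma_\star I)x$ has trace zero, so it is neither positive definite nor negative definite. Hence it vanishes at a unit vector $\psi_1$. Its restriction to $\psi_1^\perp$ again has trace zero, and induction gives an orthonormal basis at each of whose vectors it vanishes. This basis is balanced.

The assertions about (P2) follow from the substitution $K=\Psi M\Psi^\top$. ∎

### A.2 Preparatory results for Theorem 2

We first verify two familiar identities under our $C^2$ hypothesis. The translation argument in the next proof is a known way to bound moments of the score; see Negrea (2022).

**Lemma 4 (Fisher identity).** *We have $\nabla V\in L^2(\pi)$ and $\mathcal F=\mathbb E_\pi[\nabla^2V]\succ0$.*

**Proof.** Let $\Lambda=\sup_x\|\nabla^2V(x)\|_2$. Translation invariance of Lebesgue measure and Taylor's formula give, for every $y\in\mathbb R^d$,

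$$
1=\mathbb E_\pi\, e^{V(X)-V(X+y)}\ge e^{-\Lambda|y|^2/2}\,\mathbb E_\pi\, e^{-y\cdot\nabla V(X)} .
$$

Taking $y=\pm e_j$ shows that $\nabla V\in L^2(\pi)$. Thus $\partial_j\pi$ and its derivative $\partial_i\partial_j\pi=(\partial_iV\,\partial_jV-\partial_i\partial_jV)\pi$ are both integrable, so the latter has integral zero. This is the identity. Finally, $y^\top\mathcal Fy=0$ with $y\neq0$ would make $V$ constant in the direction $y$, contradicting integrability of $e^{-V}$. ∎

Let $C_b^1$ denote the real $C^1$ functions that are bounded and have bounded gradient.

**Lemma 5 (Variance dissipation).** *For $g\in C_b^1$, as $h\downarrow0$,*

$$
\mathrm{Var}_\pi(g)-\mathrm{Var}_\pi(P_hg)=2h\|\nabla g\|_\pi^2+o(h).
$$

**Proof.** Take $X_0\sim\pi$ independent of $W$, and measure all errors in $L^2$. By stationarity, $\int_0^hb(X_s)\,\mathrm ds$ has norm at most $h\|b\|_\pi$, which is finite by Lemma 4. Since $g$ is Lipschitz,

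$$
g(X_h)=g(X_0+\sqrt2\,W_h)+O(h)=g(X_0)+\sqrt2\,\nabla g(X_0)\cdot W_h+o(\sqrt h).
$$

For the second equality, write $W_h=\sqrt h\,Z$ in law and apply dominated convergence to the difference quotients, which are bounded by $\sqrt2\,\|\nabla g\|_\infty|Z|$. Subtracting the conditional expectation given $X_0$ leaves

$$
g(X_h)-P_hg(X_0)=\sqrt2\,\nabla g(X_0)\cdot W_h+o(\sqrt h).
$$

Taking second moments gives $\|g\|_\pi^2-\|P_hg\|_\pi^2=2h\|\nabla g\|_\pi^2+o(h)$. The claim follows because $g$ and $P_hg$ have the same mean. ∎

The next proposition turns a bound on a matrix exponential into a spectral gap.

**Proposition 6.** *Suppose that a matrix $A$ and real constants $\kappa,\alpha,\eta$ satisfy*

$$
\|e^{-tA}\|_2\le\kappa e^{-\alpha t}\quad(t\ge0),\qquad \|(I+J)\nabla^2V(x)-A\|_2\le\eta\quad(x\in\mathbb R^d).
$$

*Put $\rho=\alpha-\kappa\eta$. Then $\gamma(J)\ge\rho$, and*

$$
\mathrm{Var}_\pi(P_tf)\le\kappa^2e^{-2\rho t}\,\mathrm{Var}_\pi(f)\qquad(f\in L^2(\pi),\ t\ge0). \tag{5}
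$$

**Proof.** Taking $t=0$ shows that $\kappa\ge1$. If $\rho\le0$, both claims hold because $P_t$ is a contraction semigroup. Assume that $\rho>0$.

**Step 1: Gradients decay.** Fix a Brownian path. Then $\xi_t=X_t^x-\sqrt2\,W_t$ solves the ordinary differential equation $\dot\xi_t=b(\xi_t+\sqrt2\,W_t)$, with $b\in C^1$. Hence $X_t^x$ is differentiable in $x$. Its Jacobian $Y_t$ is continuous in $(t,x)$ and satisfies

$$
\dot Y_t=-(A+E_t)Y_t,\qquad Y_0=I,\qquad E_t=(I+J)\nabla^2V(X_t^x)-A .
$$

Variation of constants gives $Y_t=e^{-tA}-\int_0^te^{-(t-s)A}E_sY_s\,\mathrm ds$, so

$$
e^{\alpha t}\|Y_t\|_2\le\kappa+\kappa\eta\int_0^te^{\alpha s}\|Y_s\|_2\,\mathrm ds .
$$

By Grönwall's inequality, $\|Y_t\|_2\le\kappa e^{-\rho t}$.

For $g\in C_b^1$, dominated convergence now shows that $\nabla P_tg(x)=\mathbb E[Y_t^\top\nabla g(X_t^x)]$, and that this is continuous in $(t,x)$. Therefore $P_tg\in C_b^1$ and $|\nabla P_tg|\le\kappa e^{-\rho t}P_t|\nabla g|$. In particular,

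$$
\|\nabla P_tg\|_\infty\le\kappa e^{-\rho t}\|\nabla g\|_\infty,\qquad \|\nabla P_tg\|_\pi\le\kappa e^{-\rho t}\|\nabla g\|_\pi . \tag{6}
$$

**Step 2: The variance decays at the same rate.** Fix $f\in C_b^1$ and set

$$
v(t)=\mathrm{Var}_\pi(P_tf)=\tfrac12\iint\big(P_tf(x)-P_tf(y)\big)^2\,\pi(\mathrm dx)\,\pi(\mathrm dy).
$$

By bounded convergence and the first bound in (6), $v$ is continuous and tends to zero. By Lemma 5, its right derivative is the continuous function $-2\|\nabla P_tf\|_\pi^2$, so $v$ is $C^1$. Integrate $v'$ over $[t,\infty)$ and apply the second bound in (6) to $g=P_sf$:

$$
v(t)=2\int_0^\infty\|\nabla P_tP_sf\|_\pi^2\,\mathrm ds
\le\kappa^2e^{-2\rho t}\cdot2\int_0^\infty\|\nabla P_sf\|_\pi^2\,\mathrm ds
=\kappa^2e^{-2\rho t}\,v(0).
$$

This is (5). It extends to all of $L^2(\pi)$ by density, applied to real and imaginary parts.

**Step 3: The spectrum.** The semigroup preserves the splitting of $L^2(\pi)$ into constants and mean-zero functions. On constants, $\mathcal L_J=0$. On mean-zero functions, (5) shows that $\int_0^\infty e^{\zeta t}P_t\,\mathrm dt$ defines a bounded operator whenever $\Re\zeta<\rho$. By the Laplace formula for the resolvent of a semigroup generator, this operator is the inverse of $-\mathcal L_J-\zeta$. Every nonzero point of $\sigma(-\mathcal L_J)$ therefore has real part at least $\rho$. ∎

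### A.3 Proof of Theorem 2

**Proof.** Lemma 4 gives $\mathcal F=S+\mathbb E_\pi[\nabla^2r]$. Hence $\|\mathcal F-S\|_2\le\delta$, and $\|\nabla^2V(x)-\mathcal F\|_2\le2\delta$ for all $x$.

Let $A=(I+J)\mathcal F$. Every diagonal entry of $D$ has real part $\gamma_{\mathcal F}$, so

$$
\|e^{-tA}\|_2=\|Te^{-tD}T^{-1}\|_2\le\kappa e^{-\gamma_{\mathcal F}t}.
$$

Proposition 6 applies with $\alpha=\gamma_{\mathcal F}$ and $\eta=2\delta\|I+J\|_2$. It yields the variance bound and $\gamma(J)\ge\gamma_{\mathcal F}-2C\delta$. Finally, $\gamma_{\mathcal F}\ge\mathrm{Tr}(S)/d-\delta$ because $\|\mathcal F-S\|_2\le\delta$. ∎

### A.4 Proof of Corollary 3

**Proof.** Let $A=(I+J)\mathcal F$. By Theorem 1, $(A-\gamma_{\mathcal F}I)^d=0$. With $\theta=(\eta/\nu)^{1/d}\in(0,1]$, we obtain

$$
\|e^{-tA}\|_2\le e^{-\gamma_{\mathcal F}t}\sum_{k=0}^{d-1}\frac{(\nu t)^k}{k!}\le\theta^{1-d}e^{-(\gamma_{\mathcal F}-\theta\nu)t}.
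$$

As in Appendix A.3, $\|(I+J)\nabla^2V-A\|_2\le\eta$. Proposition 6 gives $\gamma(J)\ge\gamma_{\mathcal F}-\theta\nu-\theta^{1-d}\eta=\gamma_{\mathcal F}-2\theta\nu$. ∎
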